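\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\PMI}{PMI}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sol}{\mathcal{S}}

\title{Rethinking Class Activation Maps:\\ A Perimeter Law for the Information in Image Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class activation maps are often read as maps of information: the sum of the map over a region is taken to measure what that region says about the label. This reading can be made exact for independent pixels, but it has lacked a justification for images with hidden structure. We show that it can be made correct up to a boundary term. If the classes are generated by hidden variables with bounded local interactions, there is a Bayes-optimal classifier whose map gives the pointwise mutual information differences of \emph{every region of every image}, with an error proportional to the perimeter of the region. Neither stationarity nor decay of correlations is needed. We then determine the cost of such a map. In the worst case, accuracy $\varepsilon$ per pixel takes a receptive field of side $\Theta(1/\varepsilon)$ and $\exp(\widetilde\Theta(1/\varepsilon^{2}))$ training images. Softmax classifiers trained on crops attain this sample size. The lower bound holds for all algorithms, on problems where classification itself is trivial.
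\end{abstract}

\section{Introduction}

Many image classifiers end in global average pooling and a linear layer. Their logits are therefore sums over positions, and the summands form the class activation map (CAM)~\cite{zhou}. Such maps are used to localise objects from image-level labels~\cite{choe} and to build classifiers out of local evidence~\cite{bagnet}. What these position-wise scores mean is still under study~\cite{karjauv,schaffer}.

Qin, Kim and Gedeon~\cite{qin} proposed an answer. They observed that the optimal logits of a prior-corrected softmax classifier give the pointwise mutual information (PMI) between the image and the label. They then summed differences of class maps over a region, and interpreted the result, called infoCAM, as the PMI difference of that region. The second step does not follow from the first. The logit fixes only the total of the map. Moreover, a map on $n$ pixels has $n$ entries per class, whereas there are $2^n$ regions, whose information need not add up.

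In this work, we ask whether a map with the intended meaning exists, how much of the image it must see, and how much data it needs. We consider classes described by Markov random fields with hidden variables. Without hidden variables, the local potentials already give a suitable map. With them, the pixels may have no well-behaved local potential at all~\cite{vefs}, and the posterior of a hidden variable may depend strongly on distant pixels. We nevertheless find a single map that is right for all regions at once, up to their perimeters.

Our contributions are the following.
\begin{itemize}
\item We prove a \emph{perimeter law}. An explicit Bayes-optimal map gives the PMI differences of all regions of all images, with an error bounded by the interactions that cross the boundary of the region (Theorem~\ref{thm:perimeter}). The order of this error is optimal. Consequently, one minimum cut finds the most informative region up to a perimeter term.
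\item We show that restricting the receptive field to range $r$ costs an error of order $1/r$ per pixel, and that this order is optimal (Theorem~\ref{thm:range}).
\item We determine the logarithm of the number of images needed to learn the map, up to a polylogarithmic factor in general and up to a constant for strong interactions (Theorems~\ref{thm:learn} and~\ref{thm:hard}). The lower bound already applies to one fixed square of a typical image.
\end{itemize}

\section{Preliminaries}

This section fixes the notation and describes the image models. Logarithms are natural, and $c,C,\beta_0$ denote positive absolute constants.

\subsection{Notation}

An image is $x\in\mathcal A^V$, where $V$ is a finite set of sites and $\mathcal A$ is a set of $q$ pixel values. A site may also stand for a patch. The label $y\in\{1,\dots,M\}$ has prior $P(y)>0$ and class distribution $P_y$. For a region $R\subseteq V$, we write $P_y(x_R)$ for the marginal probability of the pixels in $R$. Then $\PMI(x_R,y)=\log\big(P_y(x_R)/P(x_R)\big)$, and the PMI difference of the region is
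\begin{equation}
\Lambda_{yy'}(x_R)=\PMI(x_R,y)-\PMI(x_R,y')=\log\frac{P_y(x_R)}{P_{y'}(x_R)}.
\end{equation}

A \emph{map} assigns a number $m^y_a(x)$ to each label, site and image. We put $m^y(R;x)=\sum_{a\in R}m^y_a(x)$, so that the logit is $m^y(V;x)$. The error of the map on a region is
\begin{equation}
\err(R;x)=\max_{y,y'}\big|m^y(R;x)-m^{y'}(R;x)-\Lambda_{yy'}(x_R)\big|.
\end{equation}
The infoCAM score of~\cite{qin} is the average of $m^y(R;x)-m^{y'}(R;x)$ over $y'\ne y$, and infoCAM+ is its maximum over $y'$. Each is within $\err(R;x)$ of the corresponding expression in $\Lambda$. Likewise, the logarithm of the prior-corrected softmax (PC-softmax) of the region sums,
\[
m^y(R;x)-\log\sum_{y'}P(y')\exp m^{y'}(R;x),
\]
is within $\err(R;x)$ of $\PMI(x_R,y)$. We focus on differences because PMI saturates at $\log(1/P(y))$, whereas $\Lambda$ can grow with the area of $R$.

\subsection{Image Models with Hidden Variables}

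Each site carries a pair $z_a=(x_a,h_a)$, where the hidden variable $h_a$ ranges over a finite set $\mathcal H_a$ of any size. A \emph{hidden field} is a distribution
\begin{equation}\label{eq:model}
P(x)\ \propto\ \sum_h\exp\sum_F U_F(z_F),\qquad 0\le U_F\le\beta_F,
\end{equation}
where $F$ runs over any family of non-empty subsets of $V$. A region \emph{cuts} $F$ if $F$ meets both the region and its complement. The interaction across the boundary of $R$ is
\[
B(R)=\sum_{F\text{ cut by }R}\beta_F.
\]
Each class may have its own hidden variables and factors, and we then write $B_y(R)$. Examples include noisy observations of a hidden Potts segmentation, convolutional Boltzmann machines, and convolutional decoders driven by discrete local noise whose pixel probabilities are bounded away from zero.

For geometric statements, $V$ is the $L\times L$ torus. The family $\LL(\beta)$ consists of the hidden fields with one factor on each $2\times2$ square and $\beta_F=\beta$. The factors may vary with position, and larger finite ranges are handled by grouping pixels into patches. The \emph{perimeter} $|\partial R|$ is the number of $2\times2$ squares cut by $R$, so $B(R)=\beta|\partial R|$. The number of lattice edges leaving $R$ lies between $|\partial R|$ and $2|\partial R|$, and an $\ell\times\ell$ square has perimeter at most $4\ell$.

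\section{Activation Maps as Regional PMI Estimators}

We first construct a map that may look at the whole image, and then restrict its receptive field.

\subsection{Maps with a Global Receptive Field}

\begin{thm}[Perimeter law]\label{thm:perimeter}
If every class is a hidden field, there is a map such that, for all labels $y$, images $x$ and regions $R$,
\begin{equation}\label{eq:perimeter}
\big|m^y(R;x)-\log P_y(x_R)\big|\le 3B_y(R).
\end{equation}
For classes in $\LL(\beta)$, this gives $\err(R;x)\le6\beta|\partial R|$.
\end{thm}

Since $B_y(V)=0$, the logits of this map are exactly $\log P_y(x)$. They therefore minimise the expected cross-entropy with PC-softmax, for every prior. The bound does not depend on the image size, the number of labels or the number of hidden states. The proof distributes a free energy among the sites.

\begin{lem}\label{lem:free}
Let each $z_a$ range over a non-empty finite set $\Omega_a$, and let $0\le U_F\le\beta_F$. Put
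\[
\Phi(R)=\log\sum_{z_R}\exp\sum_{F\subseteq R}U_F(z_F).
\]
Let $Z$ have law proportional to $\exp\sum_FU_F$. Fix any order of the sites and, with $H$ denoting Shannon entropy, define
\[
\varphi_a=H(Z_a\mid Z_{<a})+\sum_{F\ni a}\frac{\E U_F(Z_F)}{|F|},\qquad \varphi(R)=\sum_{a\in R}\varphi_a.
\]
Then $\varphi(V)=\Phi(V)$, and $|\varphi(R)-\Phi(R)|\le B(R)$ for every $R$.
\end{lem}

\begin{proof}
The chain rule gives $\varphi(V)=H(Z)+\sum_F\E U_F=\Phi(V)$. Removing the sites outside $R$ from the conditioning can only increase entropy, so $\sum_{a\in R}H(Z_a\mid Z_{<a})\le H(Z_R)$. Hence
\begin{equation}\label{eq:upper}
\varphi(R)\le H(Z_R)+\sum_{F\subseteq R}\E U_F+B(R)\le\Phi(R)+B(R),
\end{equation}
where the last step is the Gibbs variational inequality. The factors are non-negative, so $\Phi(V)\ge\Phi(R)+\Phi(R^c)$. Applying \eqref{eq:upper} to the complement gives
\[
\varphi(R)=\Phi(V)-\varphi(R^c)\ge\Phi(V)-\Phi(R^c)-B(R)\ge\Phi(R)-B(R).\qedhere
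\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perimeter}]
Fix a class and apply Lemma~\ref{lem:free} twice. With $\Omega_a=\mathcal A\times\mathcal H_a$ we obtain $\Phi$ and $\varphi$. With the pixels clamped, $\Omega_a=\{x_a\}\times\mathcal H_a$, we obtain $\Phi^x$ and $\varphi^x$. Define
\[
m^y_a(x)=\varphi^x_a-\varphi_a.
\]
The number $e^{\Phi(V)}P_y(x_R)$ is the partition sum with only the pixels of $R$ clamped. Once the factors cut by $R$ are deleted, this sum splits into a product. Thus, for some $\theta\in[0,B_y(R)]$,
\[
\log P_y(x_R)=\Phi^x(R)+\Phi(R^c)-\Phi(V)+\theta.
\]
On the other hand, $m^y(R;x)=\varphi^x(R)+\varphi(R^c)-\Phi(V)$. Subtracting and using the lemma proves \eqref{eq:perimeter}.
\end{proof}

For translation-invariant classes in $\LL(\beta)$, averaging over translations makes the map translation-equivariant and preserves the bound.

\textbf{The perimeter term is necessary.} Given any region $R$ of the torus, greedily choose $j\ge|\partial R|/7$ vertex-disjoint edges leaving $R$. Use binary pixels. On each chosen edge $ab$, give class 1 the factor $\frac\beta2\mathbf 1[x_a=x_b]$ and class 2 the factor $\frac\beta2\mathbf 1[x_a\ne x_b]$. Both classes lie in $\LL(\beta)$, since each square can take the factors of its top and left edges. Both have uniform marginals on $R$ and on $R^c$, so $\Lambda_{12}$ vanishes on these regions. A constant image, however, has $\Lambda_{12}(x)=\beta j/2$. On that image, every map satisfies
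\[
\err(R;x)+\err(R^c;x)+\err(V;x)\ge\beta|\partial R|/14.
\]

\textbf{Some locality is necessary.} Let class 1 be an equal mixture of independent Bernoulli$(3/4)$ pixels and independent Bernoulli$(1/4)$ pixels, and let class 2 be uniform. Take an image that is 1 on one half and 0 on the other. The PMI differences of the halves add up to $\frac12|V|\log3-O(1)$ more than that of the whole image. A single global hidden bit can thus force an error of the order of the area. For mixtures of fields in $\LL(\beta)$, one instead keeps a map for each component. The weighted log-sum-exp of their region sums again satisfies \eqref{eq:perimeter}.

\subsection{Maps with a Limited Receptive Field}

A map has \emph{range $r$} if $m^y_a(x)$ depends only on the pixels within sup-distance $r$ of $a$. Here $r$ is a positive integer.

\begin{thm}\label{thm:range}
(a) For classes in $\LL(\beta)$ and $r<L$, there is a map of range $r$ with
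\begin{equation}\label{eq:local}
\err(R;x)\le C\beta\Big(|\partial R|+\frac{|R|}{r}\Big)\qquad\text{for all $x$ and $R$.}
\end{equation}
(b) For $\beta\ge\beta_0$ and $L\ge6r$, there are two classes in $\LL(\beta)$ with binary pixels such that every map of range $r$ has $\err(V;x)\ge c\beta|V|/r$ for some $x$.
\end{thm}

The whole torus has no boundary, so no perimeter allowance can absorb the error in (b). The range needed for accuracy $\varepsilon$ per pixel is therefore of order $\beta/\varepsilon$. Part (a) applies Theorem~\ref{thm:perimeter} inside the windows of a randomly shifted grid. Part (b) uses a block in which two distant columns matter only jointly. The appendix contains both proofs.

\section{Impact of Training on the Map}

We now turn from existence to learning. We first examine what the logits of a classifier imply about its map, and then find the amount of data that the map requires.

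\subsection{Training on Whole Images}

For a convolutional classifier, correct logits on \emph{all} images force a correct map on large squares.

\begin{prop}\label{prop:rigid}
Let the classes in $\LL(\beta)$ be translation-invariant. Let $m$ be a translation-equivariant map of range $r$ with $|m^y_a|\le A$, and suppose that $\err(V;x)\le\varepsilon L^2$ for every $x$. If $\ell$ divides $L$, then for every image $x$ and every $\ell\times\ell$ square $R$,
\[
\err(R;x)\le\varepsilon\ell^2+(24\beta+16Ar)\ell.
\]
\end{prop}

\begin{proof}
Tile the torus with $T=(L/\ell)^2$ copies of $x_R$, and call the result $x'$. The map of Theorem~\ref{thm:perimeter} is exact on $V$ and has error at most $24\beta\ell$ on each tile. Hence $|\Lambda_{yy'}(x')-T\Lambda_{yy'}(x_R)|\le24\beta\ell T$.

The given map has the same sum on all tiles of $x'$. Inside $R$, its values on $x$ and $x'$ differ at no more than $4r\ell$ sites, and at each of them $m^y_a-m^{y'}_a$ changes by at most $4A$. Apply the hypothesis to $x'$ and divide by $T$.
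\end{proof}

A small cross-entropy does not supply this hypothesis. Consider independent ternary pixels with probabilities $(0.6,0.3,0.1)$ in class 1 and $(0.1,0.2,0.7)$ in class 2. Let $m^1_a$ give the three values the scores $(2,-1,-1)$, and let $m^2_a=0$. The mean scores in the two classes are $0.8$ and $-0.7$. By Hoeffding's inequality, the cross-entropy is exponentially small in $|V|$, so this classifier is an almost perfect mutual information estimator. Yet its map counts the second pixel value against class 1, although that value favours class 1 by $\log1.5$.

\subsection{Training on Crops}

A valid map can be learned by classifying parts of the image. Only image-level labels are used. Call a rectangle with sides at most $r$ a \emph{window}.
\begin{enumerate}
\item For each subset $S$ of each window, take the logits $n_S(x_S)_y=\log\widehat P_y(x_S)$, where $\widehat P_y$ is the empirical class distribution. They minimise the empirical PC-softmax cross-entropy among all functions of the crop $x_S$.
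\item For each label $y$, window $W$ and pattern $x_W$, find numbers $(g_a)_{a\in W}$ that satisfy the linear inequalities
\begin{equation}\label{eq:lp}
\Big|\sum_{a\in S}g_a-n_S(x_S)_y\Big|\le3\beta|\partial S|+\log2\qquad(\emptyset\ne S\subseteq W).
\end{equation}
Use $g=0$ if there is no solution.
\item Partition the torus into windows by $\lceil L/r\rceil$ cuts in each direction. Average the resulting maps over all shifts of the partition.
\end{enumerate}
The system \eqref{eq:lp} has exponentially more constraints than unknowns. The perimeter law is what makes it feasible.

\begin{thm}\label{thm:learn}
Let the classes lie in $\LL(\beta)$, with $\beta\ge1$ and $r<L$. Suppose that each class has at least
\[
N=8\,(qe^{4\beta})^{r^2}\log\big(2ML^2q^{r^2}/\alpha\big)
\]
independent training images. With probability at least $1-\alpha$, the procedure returns a map of range $r$ that satisfies \eqref{eq:local} for all images and regions simultaneously.
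\end{thm}

\subsection{Limits of Any Training Method}

On an $r\times r$ square, Theorem~\ref{thm:learn} gives error $O(\beta r)$ from a sample that is exponential in the area. This cost cannot be avoided by any other loss, architecture or algorithm.

\begin{thm}\label{thm:hard}
For every $K\ge1$ there is $r_0(K)$ with the following property. Let $\beta\ge\beta_0$ and $r_0(K)\le r<L$, and fix an $r\times r$ square $R$. An algorithm receives $N$ images from each of two classes, and a fresh image $X\sim P_1$. Suppose that, for all $P_1,P_2\in\LL(\beta)$ with binary pixels, it returns $\Lambda_{12}(X_R)$ to within $K\beta r$ with probability at least $2/3$. Then
\begin{equation}\label{eq:hard}
\log N\ \ge\ \frac{c\,\beta r^2}{K^2\,(1+\beta^{-1}\log r)^3}.
\end{equation}
The same bound holds for estimating the mean $\E\Lambda_{12}(X_R)$, which is the Kullback--Leibler divergence between the two classes on $R$.
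\end{thm}

Write $\varepsilon=\beta/r$ for the order of the error per pixel. Take $q$ fixed, and set aside the factor of $N$ that is logarithmic in $M$ and $L$. When $\beta\ge\log r$, the two theorems match:
\[
\log N=\Theta(\beta^3/\varepsilon^2).
\]
For fixed $\beta\ge\beta_0$ and $\varepsilon\to0$, the optimal $\log N$ lies between constant multiples of $\varepsilon^{-2}/\log^3(1/\varepsilon)$ and $\varepsilon^{-2}$.

The hard classes have a number of hidden states per site that depends only on $\beta$. They are also easy to classify: a fixed majority vote errs with probability at most $e^{-c\beta r^2}$. Their mutual information with the label is thus essentially known before any data are seen.

The proof, given in the appendix, hides a system of linear equations in class 2. Pixels equal to 1 switch the equations on. An error-correcting code ensures that the system stays solvable, whatever its right-hand side, until many long wires are switched on together. Class-2 images almost never do this, so they do not reveal the right-hand side. Class-1 images switch on almost all the wires, so their probability under class 2 depends strongly on it.

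\section{Region Localisation with the Perimeter Law}

The purpose of infoCAM is to locate the region that is most informative about a label. Fix $x$ and $y$, and let
\[
D(R)=\frac1{M-1}\sum_{y'\ne y}\Lambda_{yy'}(x_R)
\]
be the quantity that it is meant to measure. The perimeter law lets one search all regions at once.

\begin{cor}
For classes in $\LL(\beta)$, let $\widehat D$ be the infoCAM score of the map in Theorem~\ref{thm:perimeter}. If $\widehat R$ maximises $\widehat D(R)-6\beta|\partial R|$, then
\[
D(\widehat R)\ \ge\ \max_{R\subseteq V}\big(D(R)-12\beta|\partial R|\big).
\]
Given the map, $\widehat R$ can be found by one minimum cut computation.
\end{cor}

\begin{proof}
For every $R$,
\[
D(\widehat R)\ge\widehat D(\widehat R)-6\beta|\partial\widehat R|\ge\widehat D(R)-6\beta|\partial R|\ge D(R)-12\beta|\partial R|.
\]
The objective is a sum over sites minus a hypergraph cut function, so maximising it is a minimum cut problem~\cite{lawler}.
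\end{proof}

The same argument applies to the learned map, with the right-hand side of \eqref{eq:local} as the penalty.

\section{Conclusion}

For hidden fields with bounded local interactions, the PMI differences of all regions are described by one activation map, up to perimeter. Such a map is compatible with Bayes-optimal classification, and its local version can be learned from crops. It is not implied by a good classifier, and learning it can take exponentially many images when classification takes none.

Several earlier results are close in spirit. Area laws bound the mutual information between a region and its complement~\cite{wolf}, but do not provide one additive representation for all regions. Cuneo~\cite{cuneo} represents almost additive sequences of a one-dimensional dynamical system by a continuous potential, with error $o(n)$ on intervals of length $n$. Theorem~\ref{thm:perimeter} has an error of boundary order on arbitrary subsets of any factor graph. It asserts no continuity in infinite volume, and so does not settle Cuneo's question on bounded error. Cross-entropy rates of one-dimensional hidden Markov processes can be estimated consistently~\cite{barnfield}. The hardness results of~\cite{bmv,bkm} for fields with hidden nodes are computational, whereas Theorem~\ref{thm:hard} is statistical and unconditional.

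Our proofs also borrow known tools. The entropy inequality in Lemma~\ref{lem:free} is the polymatroid property~\cite{fujishige}, and chain-rule decompositions have been used to bound total free energies~\cite{globerson,poulin}. Random block partitions are used for approximate inference in~\cite{jung}. The lower bounds combine the random-cluster expansion~\cite{es}, circuits inside hidden fields~\cite{bmv}, and the stretching of a code over a lattice by wires~\cite{baspin}.

Two gaps remain. For fixed $\beta$, our bounds on $\log N$ differ by a factor $\log^3(1/\varepsilon)$. The lower bounds also use position-dependent factors and a large constant $\beta_0$, so weakly interacting or translation-invariant classes may be easier to learn.

{\small
\begin{thebibliography}{99}\itemsep=-1pt
\bibitem{barnfield} N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas. Ziv--Merhav estimation for hidden-Markov processes. arXiv:2408.08809, 2024.
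\bibitem{baspin} N.~Baspin. On combinatorial structures in linear codes. arXiv preprint, 2023.
\bibitem{bmv} A.~Bogdanov, E.~Mossel and S.~Vadhan. The complexity of distinguishing Markov random fields. In \emph{RANDOM}, 2008.
\bibitem{bagnet} W.~Brendel and M.~Bethge. Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. In \emph{ICLR}, 2019.
\bibitem{bkm} G.~Bresler, F.~Koehler and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.
\bibitem{choe} J.~Choe, S.~J. Oh, S.~Lee, S.~Chun, Z.~Akata and H.~Shim. Evaluating weakly supervised object localization methods right. In \emph{CVPR}, 2020.
\bibitem{cuneo} N.~Cuneo. Additive, almost additive and asymptotically additive potential sequences are equivalent. \emph{Commun. Math. Phys.}, 2020. arXiv:1909.08643.
\bibitem{es} R.~G. Edwards and A.~D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D}, 38, 1988.
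\bibitem{vefs} A.~C.~D. van Enter, R.~Fern\'andez and A.~D. Sokal. Regularity properties and pathologies of position-space renormalization-group transformations. \emph{J. Stat. Phys.}, 72, 1993.
\bibitem{fujishige} S.~Fujishige. Polymatroidal dependence structure of a set of random variables. \emph{Information and Control}, 39, 1978.
\bibitem{globerson} A.~Globerson and T.~Jaakkola. Approximate inference using conditional entropy decompositions. In \emph{AISTATS}, 2007.
\bibitem{jung} K.~Jung and D.~Shah. Local approximate inference algorithms. arXiv:cs/0610111, 2006.
\bibitem{karjauv} A.~Karjauv. Rethinking global average pooling: Your classifier is secretly a multi-instance learner. arXiv:2606.14555, 2026.
\bibitem{kesten} H.~Kesten. \emph{Percolation Theory for Mathematicians}. Birkh\"auser, 1982.
\bibitem{lawler} E.~L. Lawler. Cutsets and partitions of hypergraphs. \emph{Networks}, 3, 1973.
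\bibitem{poulin} D.~Poulin and M.~B. Hastings. Markov entropy decomposition: A variational dual for quantum belief propagation. \emph{Phys. Rev. Lett.}, 106, 2011.
\bibitem{qin} Z.~Qin, D.~Kim and T.~Gedeon. Rethinking softmax with cross-entropy: Neural network classifier as mutual information estimator. arXiv:1911.10688, 2019.
\bibitem{schaffer} R.~Schaffer, H.~Manor and T.~Michaeli. The explainability illusion: Must ViTs exhibit patch-decoding interpretability? arXiv:2610.25289, 2026.
\bibitem{wolf} M.~M. Wolf, F.~Verstraete, M.~B. Hastings and J.~I. Cirac. Area laws in quantum systems: Mutual information and correlations. \emph{Phys. Rev. Lett.}, 100, 2008.
\bibitem{zhou} B.~Zhou, A.~Khosla, A.~Lapedriza, A.~Oliva and A.~Torralba. Learning deep features for discriminative localization. In \emph{CVPR}, 2016.
\end{thebibliography}
}

\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

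\section{Proofs}

We prove the two upper bounds first. We then introduce the models used in both lower bounds.

\subsection{Proofs of Theorem~\ref{thm:range}(a) and Theorem~\ref{thm:learn}}

\begin{lem}\label{lem:glue}
Let $P\in\LL(\beta)$. Suppose that every window $W$ has numbers $g^W_a(x_W)$, $a\in W$, such that
\[
\Big|\sum_{a\in S}g^W_a(x_W)-\log P(x_S)\Big|\le5\beta|\partial S|\qquad\text{for all $x_W$ and $S\subseteq W$.}
\]
Shift the partition of step 3 uniformly at random, and let $W(a)$ be the window containing $a$. Then $m_a(x)=\E\,g^{W(a)}_a(x_{W(a)})$ has range $r$, and
\[
|m(R;x)-\log P(x_R)|\le128\beta\big(|\partial R|+|R|/r\big)\qquad\text{for all $x$ and $R$.}
\]
\end{lem}

\begin{proof}
Every window containing $a$ lies within distance $r$ of $a$, which gives the range. Let $m^*$ be the map of Theorem~\ref{thm:perimeter}. The sums of $g^W$ and $m^*$ over $R\cap W$ differ by at most $8\beta|\partial(R\cap W)|$. Therefore
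\[
|m(R;x)-\log P(x_R)|\le3\beta|\partial R|+8\beta\,\E\sum_W|\partial(R\cap W)|.
\]
A square cut by $R\cap W$ is either cut by $R$, or lies inside $R$ and is split by the partition. At most $|R|$ squares lie inside $R$, and each is split with probability at most $2\lceil L/r\rceil/L\le4/r$. A square meets at most four windows. The expectation is thus at most $4|\partial R|+16|R|/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
Extend $x_W$ by a fixed pixel value outside $W$, and let $g^W$ be the map of Theorem~\ref{thm:perimeter} on this image. Since \eqref{eq:perimeter} holds for every image, Lemma~\ref{lem:glue} applies to each class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Each site belongs to four factors. Given all other variables, each pixel value therefore has probability at least $\delta=e^{-4\beta}/q$. Every pattern on an $r\times r$ window has probability at least $\delta^{r^2}$. By the Chernoff bound, its empirical frequency is within a factor 2 of its probability, except with probability $2\exp(-N\delta^{r^2}/8)$.

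There are $ML^2q^{r^2}$ choices of class, window and pattern, so all these estimates hold together with probability at least $1-\alpha$. Summing over patterns then gives
\[
|n_S(x_S)_y-\log P_y(x_S)|\le\log2
\]
for every subset $S$ of a window. On this event, the numbers $g^W$ from the previous proof solve \eqref{eq:lp}. Any solution has error at most $3\beta|\partial S|+2\log2$ relative to $\log P_y(x_S)$. This is at most $5\beta|\partial S|$, since $S$ is a non-empty proper subset of the torus. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\subsection{Fields Defined by Linear Equations}

Let $Q$ be a power of two with $\beta/120\le\log Q\le\beta/60$. We choose $\beta_0$ so that such a $Q\ge2^{20}$ exists. Let $\F$ be the field with $Q$ elements, and put $\eta=Q^{-40}$ and $\rho=Q^{-13}$.

Consider a square block of sites with binary pixels and hidden variables $h_a\in\F^4$. Site $a$ \emph{owns} $d_a\le12$ linear equations. They involve only the hidden variables of $a$ and of its left and upper neighbours in the block. Their left-hand sides are fixed. Their right-hand sides depend on a parameter $s$ and vanish when $s=0$. Define $P_{[s]}(x)\propto\sum_h\prod_af_a$, where
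\[
f_a=\begin{cases}1,&x_a=0,\\ \rho\big(\eta+(1-\eta)Q^{d_a}\mathbf 1[\text{all equations of $a$ hold}]\big),&x_a=1.\end{cases}
\]
We have $Q^{-53}\le f_a\le1$. Assign $\log f_a+53\log Q\in[0,\beta]$ to the $2\times2$ square whose lower right corner is $a$. It follows that disjoint independent copies of the block, with uniform pixels elsewhere, form a member of $\LL(\beta)$.

Expand the product, and let $\omega\subseteq\{a:x_a=1\}$ be the set of sites at which the indicator term is chosen. Call these sites \emph{open} and all other sites \emph{closed}. Let $\kappa(\omega)$ be the number of equations owned by open sites minus the rank of their left-hand sides. Let $\Sol_s$ be the event that these equations are solvable. For uniform $h$, a solvable system of rank $j$ holds with probability $Q^{-j}$. Hence $P_{[s]}$ is the $x$-marginal of $\mu(\cdot\mid\Sol_s)$, where
\[
\mu(x,\omega)\ \propto\ \rho^{|x|}\,\eta^{|x|-|\omega|}(1-\eta)^{|\omega|}\,Q^{\kappa(\omega)}
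\]
and $|x|$ counts the ones in $x$. The probability measure $\mu$ does not depend on $s$, and $\Sol_0$ always holds. Thus
\begin{equation}\label{eq:ratio}
\frac{P_{[s]}(x)}{P_{[0]}(x)}=\frac{\mu(\Sol_s\mid x)}{\mu(\Sol_s)},\qquad \mathrm{TV}(P_{[s]},P_{[0]})\le\mu(\Sol_s^c).
\end{equation}

\begin{lem}\label{lem:dom}
(i) For every set $S$ of sites, $\mu(S\subseteq\omega)\le Q^{-|S|}$.

(ii) Let $\widetilde\omega$ retain each site of $\{a:x_a=1\}$ independently with probability $1-\eta$. Then $\mu(\Sol_s\mid x)\le\Pr(\widetilde\omega\in\Sol_s)$.
\end{lem}

\begin{proof}
Opening a site increases $\kappa$ by an amount between 0 and 12. Given the states of all other sites, the weight of being open is therefore at most $\rho Q^{12}=1/Q$ times the weight of $x_a=0$. Successive conditioning gives (i).

Given $x$ and the states of the other sites, a site with $x_a=1$ is open with probability at least $1-\eta$. Revealing the sites one by one gives a coupling with $\omega\supseteq\widetilde\omega$. Deleting equations preserves solvability, which gives (ii).
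\end{proof}

An ordinary path uses nearest-neighbour steps, and a \emph{$*$-path} may also step diagonally. We use the standard planar duality~\cite{kesten}: a rectangle of sites contains an open left--right path unless it contains a closed top--bottom $*$-path. The same holds with the two directions exchanged.

\subsection{Proof of Theorem~\ref{thm:range}(b)}

Take a block of side $\ell=6r$, and use one hidden coordinate per site. Each site owns the equations that equate its value with those of its left and upper neighbours. Sites in the first column also require the value 0, and sites in the last column require the value $s$. The two classes consist of $J=\lfloor L/\ell\rfloor^2\ge L^2/(4\ell^2)$ copies of $P_{[1]}$ and of $P_{[0]}$, respectively. By \eqref{eq:ratio}, their PMI difference on $V$ is a constant plus the sum of $\log\mu(\Sol_1\mid x)$ over the blocks.

Suppose that some column other than the first has all its pixels equal to 0. Then no open site owns an equation linking it to the previous column. The system is solvable, so $\log\mu(\Sol_1\mid x)=0$.

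Suppose instead that all pixels equal 1. An open left--right path makes the system unsolvable. Lemma~\ref{lem:dom}(ii) and duality give
\[
\mu(\Sol_1\mid x)\le\ell(8\eta)^\ell\le Q^{-\ell}.
\]

In each block, fill column 2 with a bit $\xi$ and column $3r+2$ with a bit $\xi'$. Set all other pixels to 1. Choose the bits $\xi$ independently and uniformly across blocks, and compare two random images: one with $\xi'=\xi$ in every block, and one with $\xi'=1-\xi$ in every block. Their expected PMI differences are at least $\frac12J\ell\log Q$ apart.

A receptive field of range $r$ meets at most one of the two columns of any block. Its contents therefore have the same law in both random images, and every map of range $r$ has the same expected logits on them. On some image, its error is at least
\[
\tfrac14J\ell\log Q\ge c\beta L^2/r. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:hard}}

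Let $k,w\ge1$ be integers, to be chosen at the end.

\textbf{The code.} There is a matrix $G\in\F^{4k\times k}$ such that $G\lambda$ has at least $k$ non-zero entries for every $\lambda\ne0$. Indeed, a uniform matrix fails with probability at most $Q^k2^{4k}Q^{-3k}<1$. Deleting fewer than $k$ rows of $G$ leaves its rank equal to $k$. Hence, for every $s\in\F^k$, the equation $G^\top v=s$ has a solution that vanishes on any prescribed set of fewer than $k$ coordinates. For indexing below, prepend $3k$ zero columns to $G$ and $3k$ zeros to $s$.

\textbf{The circuit.} Take a $4k\times4k$ array of cells. Cell $(i,j)$ has variables $u,u',t,t'$ on its left, right, top and bottom sides. Adjacent cells share the variable on their common side. The equations of the cell are
\[
u'=u,\qquad t'=t+G_{ij}u,
\]
together with $u=0$ if $j=1$, $t=0$ if $i=1$, and $t'=s_j$ if $i=4k$. Each cell has at most four equations.

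\textbf{The block.} Replace each cell by a $w\times w$ square of sites. Every site holds its own copies of the four variables of its cell, and owns the cell's equations for these copies. It also owns the equations that equate each of its copies with the copy of the same variable at its left or upper neighbour, where such a copy exists. This gives at most 12 equations per site, on a block of side $4kw$.

The next lemma says that samples do not reveal $s$.

\begin{lem}\label{lem:hide}
For every $s$, we have $\mu(\Sol_s^c)\le Q^{-k^2w/2}$.
\end{lem}

\begin{proof}
Call a lattice edge \emph{present} if its owner, the right or lower endpoint, is open. Band $i$ consists of the sites in the $i$th row of cells. Let $C_i$ contain cell $(i,1)$ and all sites joined to it by present edges within the band. Call the band \emph{crossed} if $C_i$ reaches a cell with $j>3k$.

Suppose that fewer than $k$ bands are crossed. Choose $v$ with $G^\top v=s$ and with $v_i=0$ on the crossed bands. In band $i$, give the copies of $u,u'$ the value 0 on $C_i$ and the value $v_i$ elsewhere. In cell $(i,j)$, give all copies of $t$ and $t'$ the values
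\[
\sum_{i'<i}G_{i'j}v_{i'}\qquad\text{and}\qquad\sum_{i'\le i}G_{i'j}v_{i'},
\]
respectively. Copies of the same variable agree along every present edge. The equation $t'=t+G_{ij}u$ holds because $G_{ij}=0$ for $j\le3k$, while $u=v_i$ at every site with $j>3k$. The remaining equations are immediate. Thus $\Sol_s$ holds.

A crossed band contains a self-avoiding path of $2kw$ present edges that starts in its first cell. There are at most $w^2\,16^{kw}$ possible paths. A site owns at most two edges, so each path requires at least $kw$ specified sites of the band to be open. The bands are disjoint, and Lemma~\ref{lem:dom}(i) gives
\[
\mu(\Sol_s^c)\le2^{4k}\big(w^2\,16^{kw}Q^{-kw}\big)^k\le(1024/Q)^{k^2w}\le Q^{-k^2w/2}.\qedhere
\]
\end{proof}

Let $P_*$ have independent pixels, each equal to 0 with probability $\eta$. It belongs to $\LL(\beta)$, since $\log(1/\eta)\le\beta$. On its images, the value of $s$ has a large effect.

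\begin{lem}\label{lem:signal}
If $Q^w\ge k$, there is $s\in\F^k$ with $\E_{x\sim P_*}\,\mu(\Sol_s\mid x)\le2Q^{-k}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:dom}(ii), it suffices to bound the probability of $\Sol_s$ when the sites are closed independently, each with probability $1-(1-\eta)^2\le2\eta$. Call a cell \emph{bad} if a self-avoiding $*$-path of $w$ closed sites starts in it, and \emph{good} otherwise. A cell is bad with probability at most
\[
w^2(16\eta)^w\le(64\eta)^w\le Q^{-39w}.
\]
Let $b$ be the number of bad cells.

By duality, a good cell has open crossings in both directions. Every horizontal crossing meets every vertical one, so all crossings lie in one open cluster of the cell. In any solution of the equations owned by open sites, the four copies are constant on this cluster and satisfy the equations of the cell.

Duality also shows that the union of two adjacent good cells has an open crossing in its long direction. This path contains a crossing of each cell, so it meets both clusters. The two clusters therefore agree on the shared variable. Consequently, if $\Sol_s$ holds, some assignment to the circuit variables satisfies the equations of all good cells.

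For any assignment to the circuit variables, summing along rows and then down columns expresses $s$ as a fixed linear function of the residuals of the circuit equations. Here only the at most $4b$ residuals of bad cells can be non-zero. Thus, for a given set of open sites, all $s$ for which $\Sol_s$ holds lie in one subspace of dimension at most $4b$. Averaging over $s\in\F^k$ gives
\[
Q^{-k}\sum_s\Pr(\Sol_s)\le Q^{-k}\,\E Q^{4b}.
\]

Whether a cell is bad depends only on sites within distance $w-1$ of it. Split the cells into nine groups by their indices modulo 3. Within each group these events are independent. H\"older's inequality gives
\[
\E Q^{4b}\le\big(1+Q^{36-39w}\big)^{16k^2/9}\le\exp\big(2k^2Q^{-3w}\big)\le2.
\]
Some $s$ therefore has $\Pr(\Sol_s)\le2Q^{-k}$.
\end{proof}

We now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Set
\[
w=\Big\lceil\frac{\log r}{\log Q}\Big\rceil,\qquad k=\Big\lfloor\frac{r}{10^5Kw^2}\Big\rfloor,\qquad J=\Big\lfloor\frac{r}{4kw}\Big\rfloor^2.
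\]
Since $w\le1+\log r$, we have $k\ge4$ once $r\ge r_0(K)$. We also have $Q^w\ge r\ge4kw$ and $r^2/(64k^2w^2)\le J\le r^2$.

Take $s$ from Lemma~\ref{lem:signal}, and place $J$ disjoint blocks in $R$. Class 1 is $P_*$. Class 2 has independent blocks and uniform pixels elsewhere. Its blocks have law $P_{[0]}$ under the first hypothesis and $P_{[s]}$ under the second.

For $X\sim P_*$, let $\Pi$ be the product of the ratios $P_{[s]}/P_{[0]}$ over the blocks of $X$. The two candidate values of $\Lambda_{12}(X_R)$ differ by $-\log\Pi$. Lemma~\ref{lem:hide} gives $\mu(\Sol_s)\ge1/2$. Hence \eqref{eq:ratio} and Lemma~\ref{lem:signal} give $\E\Pi\le(4Q^{-k})^J$. By Markov's inequality, except with probability $(4Q^{-k/2})^J\le1/12$,
\begin{equation}\label{eq:gap}
-\log\Pi\ \ge\ \frac{kJ}{2}\log Q\ \ge\ \frac{\beta r^2}{15360\,kw^2}\ >\ 2K\beta r.
\end{equation}

Consider the event that the output is within $K\beta r$ of the second candidate value. It has probability at least $2/3$ under the second hypothesis. By \eqref{eq:gap}, it has probability at most $1/3+1/12$ under the first. The two laws of the algorithm's input are thus at total variation distance at least $1/4$.

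These laws differ only in the $NJ$ independent blocks of the class-2 training images. By \eqref{eq:ratio} and Lemma~\ref{lem:hide}, their distance is at most $NJQ^{-k^2w/2}$. Since $4J\le4r^2\le Q^{3w}$ and $k\ge4$, we obtain
\[
N\ge Q^{k^2w/2-3w}\ge Q^{k^2w/4}.
\]
Now $k\ge r/(2\cdot10^5Kw^2)$, $\log Q\ge\beta/120$ and $w\le1+120\beta^{-1}\log r$. Substituting these proves \eqref{eq:hard}.

For the mean of $\Lambda_{12}(X_R)$, Jensen's inequality gives
\[
\E[-\log\Pi]\ge J\log(Q^k/4)\ge\tfrac12kJ\log Q>2K\beta r,
\]
and the same testing argument applies.
\end{proof}

Finally, we verify that these classes are easy to classify. Under either hypothesis, $f_a\le1/Q$ when $x_a=1$. A block pixel of class 2 therefore equals 1 with conditional probability at most $1/Q$, given all other variables. A pixel of class 1 equals 0 with probability $\eta\le1/Q$. The blocks contain at least $r^2/4$ pixels, so their majority vote errs with probability at most $(2/\sqrt Q)^{r^2/4}\le e^{-c\beta r^2}$.

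\end{document}
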